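# On the role of commutativity in approaching Gaussian channel capacity with dither: Shannon meets Hurwitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dither over a compact group turns $N$ uses of the AWGN channel into one use of an additive-noise channel on the group. We show that at any fixed SNR, as $N\to\infty$, this costs at least $\frac12\log N-O(\log\log N)$ nats if the group is abelian, whatever the modulator and estimator. Lattices with linear MMSE estimation attain the leading term. If nonabelian groups are allowed, the least cost is $\Theta(1)$, and we find its limit for $\mathrm{SNR}\le\sqrt3$.

## 1 Introduction

Erez and Zamir [1] reached the capacity of the additive white Gaussian noise (AWGN) channel by converting it into an additive-noise channel on a torus $\mathbb R^N/\Lambda$. Forney [2] traced this conversion to two ingredients, the "crypto lemma" and an estimator. He showed that with linear MMSE estimation it loses at most $\frac N2\log 2\pi eG(\Lambda)$ nats per block, where $G(\Lambda)$ is the normalized second moment. For the best lattices this bound is $O(\log N)$ by Zamir and Feder [3], and $\frac12\log N+O(1)$ by Ordentlich [4]. The bound can go no lower, since no region has a smaller normalized second moment than a ball.

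The method itself has much more freedom. Other estimators may be used [2, 5]. The crypto lemma holds on every compact group, and a footnote in [2] observes that it does not even require commutativity. Nor must the group be mapped onto a Voronoi region. One could use a finite vector space with a many-to-one signal mapping, or a torus of dimension far above $N$.

This paper determines how much that freedom is worth. Among abelian groups, nothing improves on lattices and MMSE scaling to leading order. A random rotation, on the other hand, has bounded loss, and its receiver uses only the direction of the channel output.

The explanation is Hurwitz's theorem [6] that norm-preserving bilinear multiplications exist only in dimensions 1, 2, 4 and 8. From an abelian scheme with too small a loss we extract an approximate multiplication of this kind on $\mathbb R^N$, and then show that none exists.

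We know of no earlier converse for arbitrary groups and modulators. Random rotations have been combined with lattice dither in the different problem of channel simulation [7].

## 2 Dithered transmission over a compact group

The channel is $Y=X+Z$ in $\mathbb R^N$, where $Z$ is standard Gaussian and $\mathsf E|X|^2\le NS$. The SNR $S>0$ is fixed, logarithms are natural, and
$$C=\tfrac12\log(1+S),\qquad \alpha=S/(1+S).$$
Implied constants may depend on $S$ but on nothing else.

We write $\gamma_v$ for the law or density of $\mathcal N(0,vI)$, $\gamma$ for $\gamma_1$, $\|\cdot\|$ for the Frobenius norm, and $\mathcal W$ for the quadratic Wasserstein distance. Three standard inequalities will be used:
$$\mathcal W^2(\mu,\mathcal N(m,vI))\le 2v\,D(\mu\,\|\,\mathcal N(m,vI)),\tag{1}$$
$$\mu(H)\log\frac1{\mu'(H)}\le D(\mu\|\mu')+\log2,\tag{2}$$
$$\Pr\{|Z^TMZ-\operatorname{tr}M|\ge xN\}\le2e^{-x^2N/16}\quad(\|M\|_{\rm op}\le1,\ 0<x\le1).\tag{3}$$
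The first is Talagrand's [8].

### 2.1 Schemes and their loss

A *scheme* consists of a compact metrizable group $G$, a Borel *modulator* $\phi:G\to\mathbb R^N$, and a Borel *estimator* $f:\mathbb R^N\to G$. We require $\mathsf E|\phi(W)|^2\le NS$ when $W$ is uniform (Haar) on $G$.

Given data $V\in G$ and an independent uniform dither $U$, the system operates as follows:
$$V\ \longrightarrow\ W=UV\ \longrightarrow\ X=\phi(W)\ \longrightarrow\ Y=X+Z\ \longrightarrow\ U^{-1}f(Y).$$
By the crypto lemma, $W$ is uniform and independent of $V$. The output equals $VE^{-1}$, where the estimation error $E=f(Y)^{-1}W$ is independent of $V$. This error has Haar density
$$q(e)=\int\gamma\big(y-\phi(f(y)e)\big)\,dy.$$
The resulting channel has capacity $\mathsf E\log q(E)$, so we define the *loss* per block by
$$L=NC-\mathsf E\log q(E).$$
In the mod-$\Lambda$ system of [1, 2], $G=\mathbb R^N/\Lambda$, $\phi$ selects the Voronoi representative, and $f(y)=\alpha y\bmod\Lambda$.

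**Theorem 1 (Abelian groups).** *For each $S>0$ and all sufficiently large $N$, every scheme over an abelian group has*
$$L>\tfrac12\log N-2000\log\log N.$$
*There are mod-$\Lambda$ schemes with $f(y)=\alpha y\bmod\Lambda$ and $L\le\frac12\log\pi N+o(1)$.*

The lower bound is the new assertion. It is asymptotic, and the constant 2000 has not been optimized.

**Theorem 2 (All groups).** *Fix $S>0$, and let $L_N^*$ be the infimum of $L$ over all schemes in dimension $N$. Then*
$$0<\liminf L_N^*\le\limsup L_N^*\le L_0(S):=\tfrac12\log(1+S/2)-\tfrac12\alpha^2.$$
*The upper bound is obtained with the orthogonal group. If $S\le\sqrt3$, then $L_N^*\to L_0(S)$.*

Both converses start by comparing two laws for $(W,Y)$. The true, or forward, law $P$ has density $\gamma(y-\phi(w))$. The backward law $Q$ has density $\gamma_{1+S}(y)\,q(f(y)^{-1}w)$. The error $E$ has density $q$ under both laws, and under $Q$ it is independent of $Y$. Put $\ell(x,y)=\gamma(y-x)/\gamma_{1+S}(y)$, so that
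$$\log\ell(x,y)=NC+\langle x,y\rangle-\tfrac12|x|^2-\tfrac\alpha2|y|^2,\tag{4}$$
$$J(w,y):=\log\frac{dP}{dQ}=\log\ell(\phi(w),y)-\log q(f(y)^{-1}w).$$

**Lemma 3 (Loss bounds divergence).** *We have $D(P\|Q)\le L$, $P(J<-u)\le e^{-u}$ for $u\ge0$, and $\mathsf E\max(J,0)\le L+1$.*

*Proof.* The first claim follows from
$$\mathsf E\log\ell(X,Y)=NC+\frac{\mathsf E|X|^2-NS}{2(1+S)}\le NC.$$
The second follows from $\mathsf Ee^{-J}\le1$. It shows that the negative part of $J$ has mean at most 1, which gives the third. ∎

### 2.2 Lattices and rotations

The upper bound in Theorem 1 combines [2, Theorem 1] with the following argument of [4]. If $\Lambda$ has covolume 1, a centered ball $B$ of volume $v$ covers a fraction $\int_B|(\Lambda+x)\cap B|^{-1}dx$ of the torus. By Siegel's mean value theorem and Jensen's inequality, this fraction has mean at least $v/(1+v)$ over random lattices. If $r$ is the radius of a ball of unit volume, some lattice therefore has
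$$NG(\Lambda)\le r^2\int_0^\infty\frac{dt}{1+t^{N/2}}=r^2\big(1+O(N^{-2})\big).$$
Stirling's formula gives $\frac N2\log2\pi eG(\Lambda)\le\frac12\log\pi N+o(1)$.

*Proof of Theorem 2.* Take $G=\mathrm O(N)$ and $\phi(W)=\sqrt{NS}\,We_1$, and choose $f$ so that $f(y)e_1=y/|y|$. The angle between $e_1$ and $Ee_1$ is then the angle between $X$ and $Y$. Its cotangent is
$$T=(\sqrt{NS}+Z_\parallel)/|Z_\perp|,$$
where the noise has been resolved along and across $X$.

For a uniform element of $G$, this cotangent would have density $c_N(1+t^2)^{-N/2}$, with $c_N\sim\sqrt{N/2\pi}$. Data processing and the Gaussian bound on $h(T)$ give
$$\mathsf E\log q(E)\ge-\tfrac12\log(2\pi e\operatorname{Var}T)-\log c_N+\tfrac N2\,\mathsf E\log\frac{|Y|^2}{|Z_\perp|^2}.$$
Up to errors $o(1/N)$, the chi-square moment expansions are
$$\operatorname{Var}T=\frac{1+S/2}N,\qquad \mathsf E\log\frac{|Y|^2}{N}=2C-\frac{1-\alpha^2}N,\qquad \mathsf E\log\frac{|Z_\perp|^2}{N}=-\frac2N.$$
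Substitution yields $L\le L_0(S)+o(1)$.

For the converse, take schemes with $N\to\infty$ whose losses converge to a finite limit. Define
$$\nu_N=\frac{|Z|^2-N}{\sqrt{2N}},\qquad \upsilon_N=\frac{|Y|^2-N(1+S)}{\sqrt{2N}(1+S)},\qquad \lambda_N=\frac{\log q(E)-NC}{\sqrt{N/2}}.$$
Under $Q$, $\upsilon_N$ tends to a standard normal variable. By Lemma 3 and (2), it is bounded in probability under $P$. Now
$$\upsilon_N=(1-\alpha)\nu_N+\frac{|X|^2-NS}{\sqrt{2N}(1+S)}+\frac{2\langle X,Z\rangle}{\sqrt{2N}(1+S)}.$$
The first and last terms have bounded second moments. So the middle term is bounded in probability, and $|X|^2/N\to S$ in probability.

Along a subsequence, then, $(\nu_N,\upsilon_N)$ converges in law to $(\nu,\upsilon)$ with $\upsilon=R+(1-\alpha)\nu$. Here $\nu$ is standard normal and independent of $R$, and $R$ contains an independent normal summand of variance $x_0=2\alpha(1-\alpha)$. Since $\lambda_N=\upsilon_N-\nu_N-J/\sqrt{N/2}$ and $\mathsf E|J|$ is bounded, $\lambda_N$ converges jointly to $\lambda=R-\alpha\nu$.

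Under $Q$ the variables $\lambda_N$ and $\upsilon_N$ are independent, so
$$L\ge D(P_{\lambda_N,\upsilon_N}\|P_{\lambda_N}\times Q_{\upsilon_N}).$$
By lower semicontinuity, $\lim L\ge D(P_{\lambda,\upsilon}\|P_\lambda\times\mathcal N(0,1))$. In particular, $x=\operatorname{Var}R$ is finite, and $x\ge x_0$. The last divergence equals
$$\tfrac12\big(\mathsf ER^2+(1-\alpha)^2-1\big)+h(R-\alpha\nu)-h(R).$$
By the entropy power inequality, it is at least
$$F(x)=\tfrac12\big(x-2\alpha+\alpha^2+\log(1+\alpha^2/x)\big).$$

The number $F(x)$ is the same divergence for a centered Gaussian $R$. It is positive for $x\ge x_0$, because $\lambda$ and $\upsilon$ then have covariance $x-\alpha(1-\alpha)>0$. As $F(x)\to\infty$ with $x$, its minimum over $x\ge x_0$ is positive. Finally, $F$ is convex, $F(x_0)=L_0(S)$, and $F'(x_0)\ge0$ exactly when $S^2\le3$. ∎

**Remark 1** (angles). Remark 8 of [2] suggests that MMSE scaling may be a device for analyzing a decoder that really works with angles. The rotation scheme works with angles directly, and by Theorem 1 it has smaller loss than every lattice scheme for large $N$. We do not claim that it shares the ability of lattices to cancel known interference.

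## 3 The cost of commutativity

We now prove the lower bound in Theorem 1. Let $G$ be abelian, written additively, and suppose that
$$L\le z-2,\qquad z:=\tfrac12\log N-2000\log\log N+2.\tag{5}$$
Throughout, $N$ is sufficiently large in terms of $S$. We study the maps
$$g_w(a)=S^{-1/2}\,\phi\big(w-f(\sqrt{1+S}\,a)\big),\qquad w\in G,\quad a\in\mathbb R^N.$$
We first show that many of them nearly attain equality in a form of the Gaussian Poincaré inequality. We then show that such a map is close to an orthogonal matrix on a set that is not too small. Finally, we show that these matrices cannot fit together.

### 3.1 Recurrence

Call a Borel map $g:\mathbb R^N\to\mathbb R^N$ *$\eta$-extremal* if there are a number $\kappa\in(0,\eta]$ and a random pair $(a,b)$, with $a$ and $g(a)$ bounded, that satisfy the following conditions.

- **(E1)** The law of $(a,b)$ has divergence at most $\eta\kappa N$ from that of two standard Gaussian vectors with correlation $\sqrt{1-\kappa}$.
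- **(E2)** $\mathsf E\big|g(a)-\mathsf E[g(a)\mid b]\big|^2\le(1+\eta)\kappa N$.
- **(E3)** $\big|\mathsf E|g(a)|^2-N\big|\le\eta N$, and $I(a;\sqrt s\,g(a)+Z)\ge\frac N2\log(1+s)-\eta N$ for $0\le s\le S/2$.

**Lemma 4 (Small loss gives extremal maps).** *Under (5), $g_w$ is $(\log N)^{-900}$-extremal for all $w$ in a Borel set of Haar measure at least $N^{-5}$.*

*Proof.* **A good set.** Let $\mathcal B$ be the set of $(w,y)$ such that
$$-\log N\le J(w,y)\le z,\qquad\big||y-\phi(w)|^2-N\big|\le4\sqrt{N\log N},\qquad|y|^2\le2(1+S)N.$$
Lemma 3 gives $P(J\le z)\ge1/z\ge2/\log N$ and $P(J<-\log N)\le1/N$. By (3), the second condition fails with $P$-probability at most $2/N$. The third fails with exponentially small $Q$-probability, and $P\le e^zQ$ on $\{J\le z\}$. Hence $P(\mathcal B)\ge1/\log N$.

**Two visits.** Let $Y_t=\phi(W)+Z+B_t$, where $B_t$ is an independent Brownian motion. Let $Y^*\sim\gamma_{1+S}$ be independent of all these variables. Let $F_t$ be the event
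$$(W,Y_t)\in\mathcal B\quad\text{and}\quad\big(W-f(Y_t)+f(Y^*),\,Y^*\big)\in\mathcal B.$$
These two pairs have the same estimation error, $W-f(Y_t)$. Since $Q(\mathcal B\mid E)\ge e^{-z}P(\mathcal B\mid E)$,
$$\Pr(F_0)=\mathsf E\big[P(\mathcal B\mid E)\,Q(\mathcal B\mid E)\big]\ge e^{-z}/\log^2N.$$

For $t\le t_*:=(N\log N)^{-1/2}$ and $(w,y)\in\mathcal B$, direct calculation gives
$$\log\frac{\gamma_{1+t}(y-\phi(w))}{\gamma(y-\phi(w))}=O\big(Nt^2+t\sqrt{N\log N}\big)=O(1).\tag{6}$$
Thus $\Pr(F_t)\ge p:=cN^{-1/2}(\log N)^{1998}$ for all $t\le t_*$, with a constant $c>0$.

Take the $k=\lceil2/p\rceil$ times $t_*/k,\,2t_*/k,\dots,t_*$. The expected number of these times at which $F_t$ occurs is at least 2. Since $\binom n2\ge n-1$, some pair $t<t'$ of them has $\Pr(F_t\cap F_{t'})\ge1/k^2\ge1/N$. Fix this pair, and put $\theta=t'-t$ and $K=N\theta$. Then
$$(\log N)^{1997}\le K\le\sqrt N.$$

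**Exchanging the outputs.** Write $y=Y_t$, $y'=Y_{t'}=y+h$ and $w=W+f(Y^*)$, and put
$$x=\phi(w-f(Y^*)),\qquad \tilde x=\phi(w-f(y)),\qquad d=\phi(w-f(y'))-\tilde x.$$
By commutativity, the second pair in $F_t$ is $(w-f(y),Y^*)$. The two pairs in $F_t$ share a value of $q$, and likewise for $F_{t'}$. Therefore
$$\Big|\log\frac{\ell(x,y)}{\ell(\tilde x,Y^*)}\Big|\le\tfrac32\log N\ \text{ on }F_t,\qquad \Big|\log\frac{\ell(x,y')}{\ell(\tilde x+d,Y^*)}\Big|\le\tfrac32\log N\ \text{ on }F_{t'}.\tag{7}$$

By (4),
$$\log\ell(x,y')-\log\ell(x,y)=\langle x-\alpha y,h\rangle-\tfrac\alpha2|h|^2.$$
Here $h\sim\gamma_\theta$ is independent of $(W,y,Y^*)$, and $|x-\alpha y|=O(\sqrt N)$ on $F_t$. Outside a subset of $F_t$ of probability $N^{-2}$, the right side is $-\alpha K/2+O(\sqrt{K\log N})$. By (7), with probability at least $1/(2N)$ the event $F_t$ occurs and
$$\langle d,Y^*-\tilde x\rangle-\tfrac12|d|^2\ge-\tfrac12\alpha K-O(\sqrt{K\log N}).\tag{8}$$

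The variables $(w,y,h,Y^*)$ have density $\gamma_{1+t}(y-x)\,\gamma_\theta(h)\,\gamma_{1+S}(y^*)$. Let $\tilde P$ be the law with density
$$\gamma_{1+S}(y)\,\gamma_\theta(h)\,\gamma(y^*-\tilde x).$$
By (6) and (7), the first density is at most $N^2$ times the second on $F_t$. So $F_t$ and (8) hold together with $\tilde P$-probability at least $N^{-3}/2$.

Under $\tilde P$, the vector $Y^*-\tilde x$ is standard Gaussian and independent of $(w,y,h)$, hence of $d$. Its inner product with $d$ exceeds $4|d|\sqrt{\log N}$ with probability at most $N^{-8}$. Solving (8) for $|d|$, we find that with $\tilde P$-probability at least $N^{-4}$, the event $F_t$ occurs and
$$|d|^2\le\alpha K+O(\sqrt{K\log N}).\tag{9}$$

Let $H$ be the event that (9) holds and $\tilde P(F_t\mid w,y)\ge N^{-5}$. It depends only on $(w,y,h)$, and $\tilde P(H)\ge N^{-4}-N^{-5}$. Hence $\tilde P(H\mid w)\ge N^{-5}$ on a set of $w$ of measure at least $N^{-5}$.

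Fix such a $w$. Draw $(y,y')$ from $\tilde P(\cdot\mid w,H)$, and set
$$a=\frac y{\sqrt{1+S}},\qquad b=\frac{y'}{\sqrt{1+S+\theta}},\qquad\kappa=\frac\theta{1+S+\theta}.$$
Both $a$ and $g_w(a)=\tilde x/\sqrt S$ are bounded, by the definition of $\mathcal B$. The divergence in (E1) is at most $5\log N$, which is well below $(\log N)^{-900}\kappa N$. Since $\tilde x+d$ is a function of $b$, (9) bounds the left side of (E2) by $\kappa N\big(1+O((\log N)^{-998})\big)$. This proves (E1) and (E2).

**The law of $\tilde x$.** Given $y$, draw $Y^*$ from $\tilde P(\cdot\mid w,y,F_t)$. This conditional law has divergence at most $5\log N$ from $\mathcal N(\tilde x,I)$. So $(y,Y^*)$ has divergence at most $10\log N$ from the density $\gamma_{1+S}(y)\gamma(y^*-\tilde x)$.

By (7), on $F_t$ this density is at most $N^2$ times
$$\gamma_{1+S}(y^*)\,\gamma\big(y-\phi(w-f(y^*))\big).$$
The latter is a probability density with $y^*$-marginal $\gamma_{1+S}$. Thus $D(Y^*\|\gamma_{1+S})\le12\log N$. Two applications of (1) now give
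$$\mathcal W(\tilde x+Z,\ \gamma_{1+S})=O(\sqrt{\log N}).$$

It follows that $\mathsf E|\tilde x|^2=NS+O(\sqrt{N\log N})$. Convexity of divergence gives $D(\mu*\gamma\|\mu'*\gamma)\le\frac12\mathcal W^2(\mu,\mu')$. With data processing, this yields $D(\tilde x+\sqrt vZ\|\gamma_{S+v})=O(\log N)$ for all $v\ge2$. The identity
$$I(\tilde x;\tilde x+\sqrt vZ)=\frac N2\log\Big(1+\frac Sv\Big)+\frac{\mathsf E|\tilde x|^2-NS}{2(S+v)}-D(\tilde x+\sqrt vZ\|\gamma_{S+v})$$
with $s=S/v$ proves (E3). ∎

**Remark 2** (origin of the factor $\frac12$). Extra noise of energy nearly $\sqrt N$ can be added without greatly changing the law of the channel. Within that range we need about $e^L$ well-separated times to force two visits. They fit as long as $e^L$ is somewhat smaller than $\sqrt N$.

### 3.2 Linearity

An extremal map may agree with different matrices on different sets, and those sets may be very irregular. We select one matrix by conditioning on weak Gaussian observations, as in stochastic localization [9, 10]. The passage from short steps to long ones is Ball's Markov type argument [11].

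**Lemma 5 (Extremal maps are partly orthogonal).** *If $\eta$ is sufficiently small in terms of $S$ and $g$ is $\eta$-extremal, then some $M\in\mathrm O(N)$ satisfies*
$$\gamma\{a:|g(a)-Ma|^2\le\eta^{1/20}N\}\ge\tfrac14\exp(-\eta^{1/20}N).$$

*Proof.* Write $g$ for $g(a)$, and put $\tau=\eta^{1/9}$. With independent standard Gaussian noises $Z'$ and $Z''$, define
$$u=\sqrt s\,g+Z',\qquad v=\sqrt t\,a+Z'',\qquad\Psi(s,t)=I(a;u,v).$$
We first prove that
$$\Psi(s,t)=\tfrac N2\log(1+s+t)+O(\eta^{1/3}N)\qquad(\tau\le s,t\le2\tau).\tag{10}$$

**Lower bound.** By (E1) and (1),
$$\mathsf E|a|^2=N+O(\sqrt\eta N),\qquad h(a)=\tfrac N2\log2\pi e+O(\sqrt\eta N).$$
Let $I_1=I(a;u)$, so that $h(a\mid u)=h(a)-I_1$. The conditional entropy power inequality gives
$$\Psi=I_1+I(a;v\mid u)\ge\tfrac N2\log(e^{2I_1/N}+t)-O(\sqrt\eta N).$$
The lower bound in (10) now follows from (E3).

**Upper bound.** Form the stationary Markov chain $a=a_0,b_1,a_1,\dots,b_m,a_m=a'$ by alternating the two conditional laws of $(a,b)$. Put $r=(1-\kappa)^m$ and $\sigma^2=1-r^2$. Since $\kappa\le\eta$, we can choose $m$ so that
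$$\varepsilon^2:=r^2/t-\sigma^2\in[\sqrt\eta,\,2\sqrt\eta].$$
Then $\sigma^{-2}=1+t+O(\sqrt\eta)$ and $m\kappa\le\log(1/r)=O(\log(1/\eta))$.

The transition operator $\mathcal T$ from $a_0$ to $a_1$ is a positive semidefinite contraction on $L^2$. By (E2) and (E3),
$$\mathsf E\langle g,\mathcal Tg\rangle\ge\big(1-(1+3\eta)\kappa\big)\,\mathsf E|g|^2.$$
Jensen's inequality for its spectral measure gives
$$\mathsf E\langle g,\mathcal T^mg\rangle\ge\big(1-(1+3\eta)\kappa\big)^m\,\mathsf E|g|^2\ge(r-3\eta\kappa m)\,\mathsf E|g|^2.$$
Since $r\kappa m\le1$, we obtain
$$\mathsf E|g(a)-r\,g(a')|^2\le(\sigma^2+O(\eta))N.\tag{11}$$

By (E1) and the chain rule, $(a,a')$ has divergence at most $2m\eta\kappa N\le\eta^{0.9}N$ from a standard Gaussian pair with correlation $r$. Applying (1) conditionally on $a$, we find a coupling
$$a'+e=ra+\sigma Z_1,\qquad\mathsf E|e|^2\le2\eta^{0.9}N,$$
in which $Z_1$ is standard Gaussian and independent of $a$. Because $r^2/(\sigma^2+\varepsilon^2)=t$, we may realize $v$, up to a scale factor, as $a'+e+\varepsilon Z_2$. Here $Z_2$ and $Z'$ are independent of each other and of the coupling. Then
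$$\Psi\le I(a;a')+I(a;u\mid a')+I(a;v\mid a',u).$$

Comparing the conditional law of $a'$ with $\gamma$ bounds the first term by
$$\eta^{0.9}N+\frac N2\log\frac1{\sigma^2}+\frac{\mathsf E|a'|^2}2-\frac{\mathsf E|\sigma Z_1-e|^2}{2\sigma^2}=\frac N2\log\frac1{\sigma^2}+O(\eta^{0.45}N).$$
By (11), the second term is at most $\frac N2\log(1+s\sigma^2)+O(\eta N)$. The third is at most
$$h(e+\varepsilon Z_2)-h(\varepsilon Z_2)\le\frac{\mathsf E|e|^2}{2\varepsilon^2}\le\eta^{0.4}N.$$
Adding the three bounds proves (10).

**Differentiation.** Given $(u,v)$, let $A$ be the conditional covariance of $g$, let $B$ be that of $a$, and let $\Gamma$ be their conditional cross-covariance. The derivative formulas for Gaussian channels [12, 13] state that
$$2\Psi_s=\mathsf E\operatorname{tr}A,\qquad 2\Psi_t=\mathsf E\operatorname{tr}B,$$
$$-2\Psi_{ss}=\mathsf E\|A\|^2,\qquad-2\Psi_{tt}=\mathsf E\|B\|^2,\qquad-2\Psi_{st}=\mathsf E\|\Gamma\|^2.$$

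Now let $(s/\tau,t/\tau)$ be random, with a fixed smooth density supported inside $(1,2)^2$. Regard $(s,t)$ as part of the observation. Integration by parts in (10) shows that each of the five quantities above has mean
$$N\big(1+O(\tau)+O(\eta^{1/3}/\tau^2)\big)=N(1+O(\tau)).$$
In particular, $\mathsf E\|A-I\|^2$ and $\mathsf E\|B-I\|^2$ are $O(\tau N)$. The conditional means of $g$ and $a$ also have mean square $O(\tau N)$.

Let $d_i$ be the singular values of $\Gamma$, with left and right singular vectors $p_i$ and $p_i'$. The joint conditional covariance is positive semidefinite, so $2d_i\le p_i^TAp_i+p_i'^TBp_i'$. Therefore $\mathsf E\sum_i(d_i-1)_+^2=O(\tau N)$. Using $d_i\ge d_i^2-d_i(d_i-1)_+$ and Cauchy–Schwarz, we obtain
$$\mathsf E\sum_id_i\ge N\big(1-O(\sqrt\tau)\big).$$

Let $M$ be an orthogonal polar factor of $\Gamma$, so that $\operatorname{tr}M^T\Gamma=\sum_i d_i$. Expanding the square gives $\mathsf E|g-Ma|^2=O(\sqrt\tau N)$. Moreover, the posterior law of $a$ has mean divergence $D(a\|\gamma)+\mathsf E\Psi=O(\tau N)$ from $\gamma$.

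By Markov's inequality, there is a single observation for which both bounds hold up to constant factors. Since $\sqrt\tau=\eta^{1/18}$, its posterior gives probability at least $\frac12$ to $\{|g-Ma|^2\le\eta^{1/20}N\}$. Inequality (2) completes the proof. ∎

### 3.3 Orthogonal multiplications

A norm-preserving bilinear product of unit vectors $a$ and $c$ can be written both as $M(c)a$ and as $M'(a)c$, with orthogonal $M(c)$ and $M'(a)$. We need to exclude such an identity even if it holds only approximately, on a very small set, and with no linearity assumed of $M$ or $M'$.

The proof uses dependent random choice [14]. Its last step is a dimension bound for almost anticommuting matrices. Bounds of that kind are known (see Slofstra [15]), and we include a short proof of the one we need.

**Lemma 6 (Hurwitz's theorem on small sets).** *Let $N$ be sufficiently large and $\eta=(\log N)^{-40}$. For all Borel maps $M,M':\mathbb R^N\to\mathrm O(N)$,*
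$$(\gamma\times\gamma)\{(a,c):|M(c)a-M'(a)c|^2\le\eta N\}<e^{-\eta N}.$$

*Proof.* Suppose not. Let $\mathcal H$ be the part of this set on which $|a|^2,|c|^2\le2N$. By (3), it has measure at least $e^{-2\eta N}$. Put $\delta=(\log N)^{-7}$, and call a pair $(c,c')$ *bad* if
$$|\operatorname{tr}M(c)^TM(c')-\langle c,c'\rangle|>\delta N.$$

**A set with few bad pairs.** If $(a,c)$ and $(a,c')$ both lie in $\mathcal H$, then orthogonality of $M'(a)$ gives
$$|\langle M(c)a,M(c')a\rangle-\langle c,c'\rangle|\le3\sqrt\eta N\le\delta N/2.$$
For a bad pair, (3) shows that the set of such $a$ has measure at most $e^{-\delta^2N/70}$.

Choose $m=\lceil\delta^{-3}\rceil$ independent standard Gaussian vectors $a_i$, and let
$$\mathcal C=\{c:(a_i,c)\in\mathcal H\text{ for all }i\}.$$
Let $\beta$ be the $(\gamma\times\gamma)$-measure of the bad pairs in $\mathcal C^2$. Then $\mathsf E\beta\le e^{-N/(70\delta)}$, while Jensen's inequality gives $\mathsf E\gamma(\mathcal C)\ge e^{-2m\eta N}$. Since $m\eta=o(\delta^2)$,
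$$\mathsf E\big[\gamma(\mathcal C)-e^{N/(140\delta)}\beta\big]\ge e^{-\delta^2N}.$$
Fix a choice of the $a_i$ for which the bracket is at least $e^{-\delta^2N}$, and let $\mu$ be $\gamma$ conditioned on $\mathcal C$. Then
$$D(\mu\|\gamma)\le\delta^2N,\qquad(\mu\times\mu)(\text{bad})\le e^{-N/(150\delta)}.$$

**Anticommutation.** By (1), there is a Markov kernel taking $\xi\sim\gamma$ to $c\sim\mu$ with $\mathsf E|c-\xi|^2\le2\delta^2N$. Let $k$ be the least even integer with $2^k>4N^2$. Take independent standard Gaussian vectors $\xi_0,\dots,\xi_k$, and put $\xi_{ij}=(\xi_i+\xi_j)/\sqrt2$ for $i<j$. Pass these vectors independently through the kernel to obtain $c_i$ and $c_{ij}$. Write $M_i=M(c_i)$ and $M_{ij}=M(c_{ij})$.

Any two of the $\xi$'s have correlation $0$, $\frac12$ or $1/\sqrt2$. So any two of the $c$'s have mutual information at most $N$, and by (2) they form a bad pair with probability $O(\delta)$. For any two distinct labels $\iota,\iota'$, it follows that
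$$\mathsf E\operatorname{tr}M_\iota^TM_{\iota'}=\mathsf E\langle\xi_\iota,\xi_{\iota'}\rangle+O(\delta N).$$

Put $R_{ij}=(M_i+M_j)/\sqrt2$. Expanding the square gives $\mathsf E\|R_{ij}-M_{ij}\|^2=O(\delta N)$. Also,
$$\tfrac12(M_i^TM_j+M_j^TM_i)=R_{ij}^T(R_{ij}-M_{ij})+(R_{ij}-M_{ij})^TM_{ij}.$$
Summing over pairs, we find a realization in which
$$\|M_i^TM_j+M_j^TM_i\|\le\rho\sqrt N\quad(i\ne j),\qquad \rho=O(k\sqrt\delta)=o(k^{-2}).$$
The orthogonal matrices $A_i=M_0^TM_i$, $1\le i\le k$, then satisfy $\|A_i+A_i^T\|\le\rho\sqrt N$. Consequently $\|A_iA_j+A_jA_i\|\le3\rho\sqrt N$ for $i\ne j$.

**Counting dimensions.** On the $N^2$-dimensional space of matrices, define
$$\Pi_i^\pm H=\tfrac12(H\pm A_iHA_i^T).$$
The parallelogram law gives $\|\Pi_i^+H\|^2+\|\Pi_i^-H\|^2=\|H\|^2$. For $\omega\in\{\pm\}^k$, put $\Pi_\omega=\Pi_k^{\omega_k}\cdots\Pi_1^{\omega_1}$. Then $\sum_\omega\|\Pi_\omega H\|^2=\|H\|^2$. Summing over an orthonormal basis gives
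$$\sum_\omega\|\Pi_\omega\|_{\rm op}^2\le N^2.\tag{12}$$

For $T\subseteq\{1,\dots,k\}$, let $A_T$ be the ordered product of the $A_i$ with $i\in T$, and let $\omega_i=(-1)^{|T\setminus\{i\}|}$. Moving $A_i$ through the product gives
$$\|A_iA_TA_i^T-\omega_iA_T\|\le3k\rho\sqrt N.$$
Each $\Pi_i^\pm$ is a contraction, so
$$\|\Pi_\omega A_T-A_T\|\le\tfrac32k^2\rho\sqrt N\le\tfrac12\|A_T\|.$$
Thus $\|\Pi_\omega\|_{\rm op}\ge\frac12$. The map $T\mapsto\omega$ is linear over $\mathbb F_2$, and its kernel is trivial because $k$ is even. Hence every $\omega$ occurs, and (12) gives $2^k\le4N^2$. This contradicts the choice of $k$. ∎

*Proof of the lower bound in Theorem 1.* Assume (5), and put $\eta_1=(\log N)^{-45}$. Lemmas 4 and 5 provide orthogonal matrices $M_w$ such that
$$\mathcal S=\{(w,a):|g_w(a)-M_wa|^2\le2\eta_1N\}$$
has measure at least $\frac18N^{-5}e^{-\eta_1N}$ under Haar measure times $\gamma$. The spare factors of 2 allow $M_w$ to be chosen from a countable dense subset of $\mathrm O(N)$, and hence measurably. For the remaining $w$ we put $M_w=I$.

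Write $\bar f(a)=f(\sqrt{1+S}\,a)$. Let $W$ be uniform, and let $a,c$ be standard Gaussian, all independent. By Cauchy–Schwarz over $W$, with probability at least $e^{-3\eta_1N}$ we have both
$$(W+\bar f(a),\,a)\in\mathcal S\quad\text{and}\quad(W+\bar f(c),\,c)\in\mathcal S.$$
On this event, $M_{W+\bar f(a)}a$ and $M_{W+\bar f(c)}c$ are both within $\sqrt{2\eta_1N}$ of $\phi(W)/\sqrt S$.

The element $v=W+\bar f(a)+\bar f(c)$ is uniform and independent of $(a,c)$, by the crypto lemma. By commutativity, $W+\bar f(a)=v-\bar f(c)$ and $W+\bar f(c)=v-\bar f(a)$. Hence for some fixed $v$,
$$|M_{v-\bar f(c)}\,a-M_{v-\bar f(a)}\,c|^2\le8\eta_1N$$
on a set of Gaussian measure at least $e^{-3\eta_1N}$. This contradicts Lemma 6. ∎

**Remark 3** (randomization). Private randomness does not avoid either converse. Randomness in the modulator can be made into an extra circle factor of $G$, which cannot decrease capacity. Randomness in the estimator cannot help, by convexity of divergence.

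**Remark 4** (what remains). We have not determined whether the term $O(\log\log N)$ in Theorem 1 can be replaced by a constant. For $S>\sqrt3$, the proof of Theorem 2 places the limit points of $L_N^*$ between $\min_{x\ge x_0}F(x)$ and $L_0(S)$, but does not identify them.
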